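# Cascading Bandits: The Optimal Regret Constant at Every Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

In a cascading bandit, an agent shows $K$ of $L$ items to a user, who clicks on the first attractive one. The regret of a consistent agent is asymptotically at least $c^*\log n$, where $c^*$ is an explicit function of the attraction probabilities. Existing guarantees reach this constant only in the limit. We propose an anytime algorithm, CascadeMED, whose regret is at most $c^*\log n+O_K(L)$ on every instance with a unique optimal set and at every horizon. The additive term depends on neither the gaps nor $n$, and its linear growth in $L$ is necessary. The result follows from a finer bound, whose remainder depends on $K$ only through logarithms and through one factor that we show is unavoidable.

## 1. Introduction

The cascade model describes a user who reads a ranked list from the top and stops at the first item of interest (Craswell et al., 2008). Kveton et al. (2015) studied how to learn the best list from such clicks. Their main theorem bounds the regret of CascadeKL-UCB and exceeds their lower bound in two ways. It has an extra factor $\log(1/\Delta)$, where $\Delta$ is the gap. It also lacks a factor of the lower bound that can be exponentially small in $K$.

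Combes et al. (2015) found the optimal coefficient $c^*$ of $\log n$ and an algorithm that attains it as $n\to\infty$. This does not settle the finite-time problem. The constant $c^*$ can be tiny, so terms of lower order in $n$ can dominate for a very long time. In this paper, we prove bounds with coefficient exactly $c^*$ and control the remainder uniformly over instances.

We have four results. First, we prove
$$R(n)\le c^*\log n+O\big(\Lambda c^*\log(2K)+L\log^2(2K)\big),$$
where $\Lambda-1$ is the sum of the $K-1$ largest attraction probabilities and the hidden constant is absolute. Second, we deduce $R(n)\le c^*\log n+O_K(L)$. We know of no earlier bound of this form, even for Bernoulli bandits ($K=1$). Third, we prove a gap-free bound whose main term shrinks when the optimal click probability is near $0$ or $1$. Fourth, we show that neither $\Lambda c^*$ nor a term linear in $L$ can be removed.

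Section 2 recalls the model and the known bounds. Section 3 presents the algorithm, and Section 4 analyzes it. Sections 5 and 6 cover related work and open questions. The longer proofs are in the appendices.

## 2. Background

Each item $e\in\{1,\dots,L\}$ attracts the user with probability $w_e\in[0,1]$, independently of the other items. A list $A$ receives no click with probability $Q(A)=\prod_{a\in A}(1-w_a)$. We take $1\le K<L$. Like Kveton et al. (2015), we assume that the optimal set is unique, and label the items so that
$$w_1\ge\dots\ge w_K>w_{K+1}\ge\dots\ge w_L .$$
The optimal set is $A^*=\{1,\dots,K\}$. Let $\mathrm{kl}$ be the Bernoulli Kullback–Leibler divergence, and put
$$\Delta_e=\max\{w_K-w_e,0\},\qquad d_e=\mathrm{kl}(w_e,w_K),\qquad P=\prod_{i<K}(1-w_i),\qquad c^*=P\sum_{e>K}\frac{\Delta_e}{d_e}.$$

For each $\varepsilon>0$, Theorem 3 of Kveton et al. (2015) bounds the regret of CascadeKL-UCB by
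$$(1+\varepsilon)\sum_{e>K}\frac{\Delta_e\,(1+\log(1/\Delta_e))}{d_e}\,(\log n+3\log\log n)\tag{1}$$
plus terms of lower order. For distinct attraction probabilities, Combes et al. (2015) show that every consistent algorithm has $\liminf_n R(n)/\log n\ge c^*$, and that their algorithm PIE attains this limit.

## 3. Cascading Bandits

### 3.1 Setting

In round $t$, the agent shows an ordered list $A_t$ of $K$ distinct items, and attractions are drawn afresh. The agent observes the items up to and including the click, or all $K$ items if there is no click. Its regret is
$$R(n)=\mathbb E\sum_{t=1}^n\big(Q(A_t)-Q(A^*)\big).$$

We also use
$$\Lambda=1+\sum_{i<K}w_i,\qquad v_e=w_e(1-w_e),\qquad v=v_K,\qquad h_e=\frac{\Delta_e^2}{w_K(1-w_e)}\le1\quad(e>K).$$
Note that $1\le\Lambda\le K$ and $P\le\exp(1-\Lambda)$, so $P\Lambda\le1$.

The letter $C$ denotes an absolute constant that may change between occurrences. We write $\log^+x=\max\{\log x,0\}$, and set $x/\infty=0$ and $0\cdot\infty=0$.

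### 3.2 Algorithm

For each item, CascadeMED keeps the number $N(e)$ of recorded observations and their mean $\hat w(e)$. Initially $N(e)=0$ and $\hat w(e)=1$. Its only parameter is
$$\beta=1+5\log K .$$

> **Algorithm 1 (CascadeMED).** In phase $r=1,2,\dots$:
>
> 1. For each $e$, compute $U(e)=\max\{q\in[\hat w(e),1]:N(e)\,\mathrm{kl}(\hat w(e),q)\le\beta\}$.
> 2. Sort the items by decreasing $U$, breaking ties by a fixed rule. Let $H_r$ be the first $K-1$ items and $\ell_r$ the $K$-th. Put $B_r=H_r\cup\{\ell_r\}$ and $q_r=U(\ell_r)$.
> 3. Draw a *challenger* $e_r\notin H_r$. Item $e$ has probability $\pi_r(e)/W_r$, where
> $$\pi_r(e)=\min\big\{1,\exp[\beta-N(e)\,\mathrm{kl}(\hat w(e),q_r)]\big\},\qquad W_r=\sum_{e\notin H_r}\pi_r(e).$$
> 4. Show $e_r$ followed by $H_r$. Record only the observation of $e_r$.
> 5. Show $B_r$ in a uniformly random order and record all observations. If $e_r\ne\ell_r$ and $e_r$ was not clicked in line 4, continue this line, with fresh orders, until it produces a round in which the top item is not clicked.

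Since $\pi_r(\ell_r)=1$, we have $1\le W_r\le L$.

The confidence level $\beta$ does not grow with time. Long-run exploration is therefore left to the challenger, which takes the top position and is always observed. The random order in line 5 exposes overestimated members of $B_r$ quickly. The repetition in line 5 checks $B_r$ for longer when the challenger is much worse than its members.

## 4. Analysis

We first separate the cost of the challenger from the cost of errors in $B_r$ (Section 4.1). Upper bounds follow in Section 4.2, lower bounds in Section 4.3, and a comparison in Section 4.4.

### 4.1 Regret Decomposition

Fix a phase $r$. By a fixed rule, match the items $e\in H_r\setminus\{1,\dots,K-1\}$ one-to-one with the items $i\in\{1,\dots,K-1\}\setminus H_r$. Matched items satisfy $w_e\le w_K\le w_i$. If $w_e<w_i$, we call $(e,i)$ a *swap pair*, with *gap* $w_i-w_e$ and *relative gap*
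$$\delta=\frac{w_i-w_e}{w_i(1-w_e)}\in(0,1].$$
A swap pair is *small* if $\delta\le1/(2\Lambda)$, *large* if $\delta>1/2$, and *medium* otherwise. Small and medium pairs satisfy
$$w_i\le2w_e,\qquad 1-w_e\le2(1-w_i),\qquad v_e,v_i\in(0,2v].\tag{2}$$
Each suboptimal $e\in B_r$ also forms a *base pair* $(e,K)$, with gap $\Delta_e$.

Let $S_r$ be the sum of the gaps of all small pairs and base pairs, and let
$$V_r=\sum_{(e,i)\text{ large}}(w_i-w_e)\,Q(H_r\setminus\{e\})+\exp(1-\Lambda/2)\sum_{(e,i)\text{ medium}}(w_i-w_e).$$

Let $m_r$ and $\bar m_r$ be the maximum and the average of $1-w_a$ over $a\in B_r$. Then $m_r=1-w_K+\max_{a\in B_r}\Delta_a$ and $m_r/K\le\bar m_r\le m_r$.

Let $g_r$ be the expected number of rounds in line 5, given the past and $e_r$. It equals $1$ if $e_r=\ell_r$, and $w_{e_r}+(1-w_{e_r})/\bar m_r$ otherwise. Hence, when $m_r>0$,
$$1\le g_r\le1+\frac{K(1-w_{e_r})}{m_r},\qquad 1-w_K+\Delta_{e_r}\le g_rm_r .\tag{3}$$
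Finally, when $w_K<1$, put $\psi(z,j)=(1-w_j)\min\{1,z/(1-w_K)\}$.

**Theorem 1.** *Given the past and $e_r$, the expected regret of phase $r$ is at most*
$$P\Delta_{e_r}+2g_rm_rV_r+5Pg_rS_r .\tag{4}$$
*If $B_r=A^*$ and there is a small pair, with gap $z$, it is also at most*
$$P\Delta_{e_r}+2P\,\psi(z,e_r)\,\mathbb 1\{e_r>K\}.\tag{5}$$

*Proof.* Let $X=Q(H_r)-P\ge0$. For $a\notin H_r$,
$$Q(H_r\cup\{a\})-Q(A^*)\le P\Delta_a+X(1-w_K+\Delta_a).\tag{6}$$
If $m_r=0$, then $B_r=A^*$ and $X=0$, and the claim follows. So let $m_r>0$.

Turn $H_r$ into $\{1,\dots,K-1\}$ by exchanging the large pairs, then the medium pairs, then the small pairs. Exchanging $(e,i)$ in the current set $H$ lowers $Q$ by $(w_i-w_e)Q(H\setminus\{e\})$.

- For a large pair, $Q(H\setminus\{e\})\le Q(H_r\setminus\{e\})$.
- For a medium pair, every item still to be exchanged is at least half as attractive as its partner. Thus $Q(H\setminus\{e\})\le\exp(-(\Lambda-2)/2)$.
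- For a small pair, use $(1-w_i)/(1-w_e)=1-\delta w_i$. The numbers $\delta w_i$ of the small pairs sum to at most $1/2$. Thus $Q(H)\le2P$ and $Q(H\setminus\{e\})\le2P/(1-w_K)$.

Therefore $X\le V_r+2PY$, where $Y$ is the sum of the small gaps divided by $1-w_K$, or $0$ if there are none. By (2), a small gap is at most $w_i(1-w_K)/\Lambda$. Hence $Y\le1$, and so $Ym_r\le S_r$.

By (6), each round of line 5 has regret at most $P\Delta_{\ell_r}+Xm_r\le m_rV_r+3PS_r$. By (3) and (6), line 4 has regret at most $P\Delta_{e_r}+g_r(m_rV_r+2PS_r)$. Adding these gives (4).

If $B_r=A^*$, there is at most one swap pair and line 5 has no regret. Line 4 has regret only if $e_r>K$. Now (5) follows from (6) and $X\le2PY$. ∎

### 4.2 Upper Bounds

Our main result is the following.

**Theorem 2.** *For all $L$, $K$, $w$ and $n$, the regret of CascadeMED satisfies*
$$R(n)\le P\sum_{e>K}\frac{\Delta_e}{d_e}\log^+(nh_e)+C\beta\Lambda c^*+C\beta^2L .$$
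*The first term is at most $c^*\log n$.*

*Proof.* Appendix A.1 gives the full argument, in four steps. First, a likelihood-ratio random walk counts the challenges by each item without inflating $1/d_e$. Second, we show that large and medium pairs cost $O(\beta^2L)$ in total. Third, we bound the cost of small and base pairs while keeping the factor $P$. Fourth, we use (5) to avoid any dependence on the gaps between optimal items. ∎

**Theorem 3.** *For all $L$, $K$, $w$ and $n$, the regret of CascadeMED satisfies*
$$R(n)\le CP\sqrt{Kv\,nL\,(\beta\Lambda+\log n)}+CL(\beta^2+P\log n).$$
*In particular, with $f^*=1-Q(A^*)$,*
$$R(n)\le C\sqrt{f^*(1-f^*)\,nL\log n}+CL(\beta^2+\log n).$$

*Proof.* We apply the same estimates to the gaps above a threshold and then optimize the threshold. The details are in Appendix A.2. ∎

**Corollary 1.** *For all $L$, $K$, $w$ and $n$, the regret of CascadeMED satisfies both*
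$$R(n)\le c^*\log n+(2K)^{C\Lambda}L\qquad\text{and}\qquad R(n)\le C\beta\,c^*\log n+C\beta^2L .$$
*Since $\Lambda\le K$, the first bound is $c^*\log n+O_K(L)$.*

*Proof.* Write the second term of Theorem 2 as $ac^*$, with $a=C\beta\Lambda$. If $\log n<a$, then $R(n)\le n<\exp(a)$. Otherwise
$$\log^+(nh_e)+a\le\log n+\log^+(h_e\exp(a))\le\log n+h_e\exp(a).$$
Since $d_e\ge h_e/2$ by (14), we get $R(n)\le c^*\log n+2L\exp(a)+C\beta^2L$. This proves the first bound.

When $\log n\ge\Lambda$, the second bound follows from Theorem 2. Otherwise it follows from Theorem 3, because $n<\exp(\Lambda)$, $Kv\le\Lambda$ and $P\le\exp(1-\Lambda)$. ∎

### 4.3 Lower Bound

The coefficient $c^*$ is optimal by the bound of Combes et al. (2015). We now turn to the two remainder terms.

**Theorem 4.** *Fix any algorithm.*

*(a) For all $K<L$, some instance has $c^*=0$ and $R(L)\ge L/(2K)-1$.*

*(b) Let $L=2K$, $1/K\le p\le1/2$, $0<\Delta\le p/4$ and $n=\lfloor Kp^2/(16\Delta^2)\rfloor$. Some instance with $K$ items at $p$ and $K$ items at $p-\Delta$ has $R(n)\ge\Lambda c^*/1024$.*

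*Proof.* (a) Give a uniformly random item probability $1$, and all other items probability $0$. The good item is not shown in the first $t$ rounds with probability at least $1-tK/L$. So some choice of it gives
$$R(L)\ge\sum_{t=1}^L\max\{1-tK/L,0\}>L/(2K)-1 .$$
Now give $K-1$ other items a small positive probability. The optimal set becomes unique, and the inequality persists by continuity. Finally, $c^*=0$, since $P=0$ if $K\ge2$ and $d_e=\infty$ if $K=1$.

(b) We use Assouad's method. For each $k\le K$, choose independently and uniformly which of the items labelled $2k-1$ and $2k$ has probability $p$. Say that a list *errs at $k$* if item $2k-1$ is listed and suboptimal, or unlisted and optimal. A list with $m$ suboptimal items errs at most $2m$ times, and its regret is at least $mP\Delta$.

A round yields at most $2/p$ observations in expectation. Both divergences between $p$ and $p-\Delta$ are at most $4\Delta^2/p$. Consider the divergence between the laws of the history under an instance and under its flip at $k$. By the chain rule, its average over $k$ is at most $8n\Delta^2/(Kp^2)\le1/2$.

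By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$. So the average error probability is at least $1/4$ in every round, and the average regret is at least
$$nP\Delta K/8\ge PK^2p^2/(256\Delta).$$
The claim follows from $\Lambda\le2Kp$ and $c^*\le2PKp/\Delta$, the latter by (14). ∎

### 4.4 Discussion

Compared with (1), Theorem 2 removes the factors $1+\varepsilon$ and $1+\log(1/\Delta_e)$, removes the $\log\log n$ term, and gains the factor $P$. Its remainder does not grow with $n$. It is also modest, since $\Lambda c^*\le\sum_{e>K}\Delta_e/d_e$.

Kveton et al. (2015) prove their lower bound for $K$ items at $p$ and $L-K$ items at $p-\Delta$. On this problem,
$$c^*=\frac{(L-K)\,\Delta\,(1-p)^{K-1}}{\mathrm{kl}(p-\Delta,p)},$$
which is exactly their constant. They regard that bound as impractical for large $p$, because it is exponentially small. Theorem 2 shows that the regret can grow this slowly in finite time. For fixed $p$ and $\Delta$, it stays $O(L\log^2(2K))$ up to horizons doubly exponential in $K$.

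In Theorem 4(b), $nh_e\le\Lambda$, so the first term of Theorem 2 is at most $c^*\log\Lambda$. The third term is negligible as $\Delta\to0$. Hence the second term is tight up to the factor $\beta=O(\log(2K))$. By Theorem 4(a), the best instance-independent additive term over $c^*\log n$ is $\Theta(L)$ for every fixed $K$.

## 5. Related Work

The closest work is that of Combes et al. (2015). From PIE we take the idea of exploring one item at a time in the top position. The finite-time bound of PIE approaches $c^*$ as slack parameters vanish, at the price of an instance-dependent additive term that diverges with them. Theorem 2 has no slack parameter.

Vial et al. (2022) prove that the minimax regret is $\tilde\Theta(\sqrt{nL})$ when $L$ is large compared with $K$. Theorem 3 recovers this rate with the additional factor $\sqrt{f^*(1-f^*)}$. Gap-dependent bounds are also known for Thompson sampling (Zhong et al., 2021), for variance-aware combinatorial algorithms (Liu et al., 2022), and for noisy clicks (Kaluguri and Karamchandani, 2026). These bounds do not have the coefficient $c^*$.

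Our index is that of Garivier and Cappé (2011), with a constant confidence level. The challenger weights adapt the minimum empirical divergence (MED) rule of Honda and Takemura (2011), also studied as Maillard sampling (Bian and Jun, 2022; Qin et al., 2023). The comparison of sampling probabilities in Lemma 2 follows the last two papers and Agrawal and Goyal (2013). The exchange of items in Theorem 1 refines the telescoping argument of Kveton et al. (2015). The repetition in line 5 resembles the stay-with-a-winner rule of Robbins (1952).

For $K=1$, $c^*$ is the constant of Lai and Robbins (1985). Ren and Zhang (2024) obtain the exact constant with a uniformly controlled remainder for Gaussian rewards and a known horizon. This is the nearest analogue of Theorem 2 that we know. For Bernoulli rewards, Qin et al. (2023) prove a finite-time bound with a slack parameter, and a gap-free bound with the factor $\sqrt{f^*(1-f^*)}$. On a fixed instance, negative second-order terms are possible (Honda and Takemura, 2015). We do not pursue them here.

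## 6. Conclusions

The asymptotic lower bound for cascading bandits is also an upper bound at every horizon, up to an additive term that does not depend on the instance. A single anytime algorithm achieves this and also has a near-minimax gap-free bound.

We do not know whether $c^*\log n+CL$ is achievable with $C$ independent of $K$. Our bounds concern CascadeMED, not CascadeKL-UCB itself. We have not optimized the constants or run experiments.

## References

- S. Agrawal and N. Goyal. Further optimal regret bounds for Thompson sampling. AISTATS, 2013.
- J. Bian and K.-S. Jun. Maillard sampling: Boltzmann exploration done optimally. AISTATS, 2022.
- R. Combes, S. Magureanu, A. Proutiere, and C. Laroche. Learning to rank: Regret lower bounds and efficient algorithms. SIGMETRICS, 2015.
- N. Craswell, O. Zoeter, M. Taylor, and B. Ramsey. An experimental comparison of click position-bias models. WSDM, 2008.
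- A. Garivier and O. Cappé. The KL-UCB algorithm for bounded stochastic bandits and beyond. COLT, 2011.
- J. Honda and A. Takemura. An asymptotically optimal policy for finite support models in the multiarmed bandit problem. Machine Learning, 2011.
- J. Honda and A. Takemura. Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. JMLR, 2015.
- Y. Kaluguri and N. Karamchandani. Cascading bandits with noisy observations: Algorithms and regret bounds. arXiv:2610.29381, 2026.
- B. Kveton, C. Szepesvári, Z. Wen, and A. Ashkan. Cascading bandits: Learning to rank in the cascade model. ICML, 2015.
- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. Advances in Applied Mathematics, 1985.
- X. Liu, J. Zuo, S. Wang, C. Joe-Wong, J. C. S. Lui, and W. Chen. Batch-size independent regret bounds for combinatorial semi-bandits with probabilistically triggered arms or independent arms. NeurIPS, 2022.
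- H. Qin, K.-S. Jun, and C. Zhang. Kullback–Leibler Maillard sampling for multi-armed bandits with bounded rewards. NeurIPS, 2023.
- H. Ren and C.-H. Zhang. On Lai's upper confidence bound in multi-armed bandits. arXiv:2410.02279, 2024.
- H. Robbins. Some aspects of the sequential design of experiments. Bulletin of the AMS, 1952.
- D. Vial, S. Sanghavi, S. Shakkottai, and R. Srikant. Minimax regret for cascading bandits. NeurIPS, 2022.
- Z. Zhong, W. C. Cheung, and V. Y. F. Tan. Thompson sampling algorithms for cascading bandits. JMLR, 2021.

## A. Proofs of Main Theorems

The index $r$ ranges over the phases that begin in the first $n$ rounds. We let the last phase run to its end, which can only increase the regret.

A quantity is *predictable* if it is determined at the start of its phase. For a predictable set $J$ of phases, define
$$\mu(J)=\mathbb E\sum_{r\in J}\frac1{W_r}.$$
Then $\mu(J)\le\mathbb E|J|\le L\mu(J)$.

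For $a\in B_r$, let $o_r(a)$ be the probability that one round of line 5 observes $a$. We have
$$o_r(a)\ge\frac1\Lambda,\qquad o_r(a)\ge\frac12\,Q(H_r\setminus\{a\}).\tag{7}$$
For the first bound, if $M$ other items of $B_r$ are attractive, then $a$ precedes all of them with probability $1/(1+M)$. Now apply Jensen's inequality. For the second, $a$ is observed when $\ell_r$ does not precede it and no item of $H_r\setminus\{a\}$ is attractive.

We often use the following consequence of integrating tails. For any measure $\nu$ and any function $Z$ with values in $\{0\}\cup[z,\infty)$, where $z>0$,
$$\nu\{Z\ge\epsilon\}\le\frac{a}{\epsilon^2}\ \text{ for all }\epsilon\ge z\quad\Longrightarrow\quad\int Z\,d\nu\le\frac{2a}z .\tag{8}$$

### A.1 Proof of Theorem 2

Call a swap or base pair $(e,i)$ *covered* if $q_r\ge(w_e+w_i)/2$, and *uncovered* otherwise. For every item $e$, every $i<K$ and every $\epsilon>0$,
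$$\mathbb E\sum_rg_r\,\mathbb 1\{\text{a covered small or medium pair }(e,\cdot)\text{ has gap}\ge\epsilon\}\le\frac{C\beta\Lambda v_e}{\epsilon^2},\tag{9}$$
$$\mu\{\text{an uncovered swap pair }(\cdot,i)\text{ has gap}\ge\epsilon\}\le\frac{Cv_i}{K^5\epsilon^2},\tag{10}$$
$$\mu\{\text{an uncovered base pair has gap}\ge\epsilon\}\le\frac{Cv}{K^4\epsilon^2}.\tag{11}$$
For (9), apply Lemma 1 with $y=w_e+\epsilon/2$, and then (7). By (2), the event forces $\epsilon\le w_e$, so $h(w_e,y)\ge\epsilon^2/(6v_e)$. Bounds (10) and (11) are Lemma 2 with $\epsilon/2$ in place of $\epsilon$.

**Step 1: challengers.** Lemma 3, applied to the set of all phases with $u=n$, and (14) give
$$\mathbb E\sum_rP\Delta_{e_r}\le P\sum_{e>K}\frac{\Delta_e}{d_e}\log^+(nh_e)+C\beta(c^*+L).$$

**Step 2: large and medium pairs.** We show that
$$\mathbb E\sum_rg_rm_rV_r\le C\beta^2L.\tag{12}$$
For uncovered pairs we use $g_rm_r\le K+1$, from (3). For covered pairs we use $m_r\le1$.

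*Uncovered pairs.* Such a pair $(e,i)$ adds at most twice its gap to $V_r$, and its gap is at least $v_i/(2\Lambda)$. If $v_i=0$, it almost surely never occurs, by (10). Otherwise, by (8), (10) and $W_r\le L$, the gaps for a fixed $i$ sum to at most $CL\Lambda/K^5$ in expectation. These pairs therefore contribute at most $CL$.

*Covered medium pairs.* The gap of $(e,i)$ is at least $v_e/(2\Lambda)$. By (8) and (9), each $e$ contributes at most $C\beta\Lambda^2\exp(-\Lambda/2)\le C\beta$.

*Covered large pairs with $w_i\le8w_K$.* Fix $e$, and let $z$ be the smallest gap that a large pair $(e,i)$ with $w_i\le8w_K$ can have. All these gaps lie between $w_K(1-w_e)/2$ and $8w_K(1-w_e)$, so they are at most $16z$. By (7), the pair adds at most $32z\,o_r(e)$ to $V_r$. Moreover, $q_r\ge w_e+z/2$ and
$$h(w_e,w_e+z/2)\ge h(w_e,w_e+z)/4\ge z/8 .$$
By Lemma 1, each $e$ contributes at most $C\beta$.

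*Covered large pairs with $w_i>8w_K$.* Put $x_j=2^jw_K$ and $k_j=|\{i\le K:w_i\le x_j\}|$. Fix $j\ge4$, and suppose that phase $r$ has $m\ge1$ such pairs with $x_{j-1}<w_i\le x_j$. Then $q_r\ge x_{j-2}$.

Let $T=\{a\in B_r:w_a\le x_{j-3}\}$. This set contains the first items of the $m$ pairs. It also has at least $k_{j-3}$ elements, because only $K-k_{j-3}$ items have probability above $x_{j-3}$. Since $m\le k_j-k_{j-3}$,
$$\frac m{|T|}\le\min\Big\{1,\frac{k_j-k_{j-3}}{k_{j-3}}\Big\}\le\log_2\frac{k_j}{k_{j-3}} .$$
Here $w_e<1/8$. So by (7), these pairs add to $V_r$ at most
$$2mx_jQ(H_r)\le4x_j\log_2\Big(\frac{k_j}{k_{j-3}}\Big)\sum_{a\in T}o_r(a).$$
If $w_a\le x_{j-3}$, then $h(w_a,x_{j-2})\ge x_j/16$. By Lemma 1, scale $j$ contributes at most $C\beta L\log_2(k_j/k_{j-3})$. The sum over $j$ telescopes to at most $C\beta L\log K$. This proves (12).

**Step 3: small and base pairs.** For $\zeta>0$, let $S_r^\zeta$ be the part of $S_r$ that comes from gaps of at least $\zeta$. Put $\Gamma(\zeta)=\sum_{e=K}^Lv/\max\{\Delta_e,\zeta\}$. We show that
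$$P\,\mathbb E\sum_rg_rS_r^\zeta\le C\beta\Lambda P\,\Gamma(\zeta)+C\beta L.\tag{13}$$

*Covered pairs.* By (2), (8) and (9), the small pairs $(e,\cdot)$ add at most $C\beta\Lambda v/\max\{\Delta_e,\zeta\}$ to $\mathbb E\sum_rg_rS_r^\zeta$. By Lemma 1, (7) and (14), a base pair $(e,K)$ with $\Delta_e\ge\zeta$ adds at most
$$C\beta\Lambda\Delta_e/h_e\le C\beta\Lambda(1+v/\Delta_e).$$
Since $P\Lambda\le1$, the sum over $e$ is within (13).

*Uncovered pairs.* If $v=0$, these almost surely do not occur, by (2) and (11). So let $v>0$. Let $Z_r$ be the largest gap of an uncovered pair counted in $S_r^\zeta$, or $0$ if there is none. By (2), (10) and (11),
$$\mu\{Z_r\ge\epsilon\}\le Cv/(K^4\epsilon^2).$$

We split $\mathbb E\sum_rZ_r$ according to the challenger $j$. If $\Delta_j\ge\zeta$, its share is at most $C\sqrt\beta\,K^{-2}(1+v/\Delta_j)$, by Lemma 4(a). If $\Delta_j<\zeta$, which includes all $j\le K$, its share is at most $\mathbb E\sum_rZ_r/W_r\le Cv/(K^4\zeta)$, by (8). Hence
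$$K^2\,\mathbb E\sum_rZ_r\le C\sqrt\beta\,(\Gamma(\zeta)+L).$$

A phase has at most $2K$ pairs, and $m_r\ge\max\{Z_r,1-w_K\}$. By (3), the uncovered pairs add at most $2K(Z_r+K\psi(Z_r,e_r))$ to $g_rS_r^\zeta$.

Call item $j$ *costly* if $\Delta_j>1-w_K$. If $e_r$ is not costly, then $\psi(Z_r,e_r)\le2Z_r$, and the last display applies. A costly item exists only if $w_K>1/2$, and then $PK^2\le2^{1-K}K^2\le C$. By Lemma 4(b), the $\psi$ terms of costly challengers add at most $C\beta L$ to the left side of (13). This proves (13).

**Step 4: gaps between optimal items.** Take $\zeta=\Delta_{K+1}$. Then $P\,\Gamma(\zeta)\le2c^*$ by (14). Let $z_r$ be the gap of the small pair if $B_r=A^*$ and such a pair exists. Otherwise let $z_r=0$.

When $z_r=0$, we use (4) together with $S_r\le2S_r^\zeta$. To see this inequality, note that $S_r=0$ if $B_r=A^*$. Otherwise some base pair has gap at least $\zeta$, and only the pair $(K,\cdot)$ can have gap below $\zeta$.

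When $z_r>0$, we use (5). The pair has the form $(K,\cdot)$, so (2), (9) and (10) give $\mu\{z_r\ge\epsilon\}\le C\beta\Lambda v/\epsilon^2$. Apply Lemma 4(b) to costly challengers, and Lemma 4(a) with $\psi(z,j)\le2z$ to the others. This gives
$$P\,\mathbb E\sum_r\psi(z_r,e_r)\mathbb 1\{e_r>K\}\le C\beta\sqrt\Lambda\,P\sum_{j>K}\Big(1+\frac v{\Delta_j}\Big)+C\beta L\le C\beta(\Lambda c^*+L).$$
Adding this to Step 1, (12) and (13) proves the theorem. ∎

### A.2 Proof of Theorem 3

Fix $\zeta>0$ and use (4) in every phase. By Lemma 3 and (14),
$$\mathbb E\sum_rP\Delta_{e_r}\le Pn\zeta+CPL(\beta+\log n)(1+v/\zeta).$$

To bound $\mathbb E\sum_rg_r(S_r-S_r^\zeta)$, charge $S_r-S_r^\zeta\le2K\zeta$ to each round of line 5. The first $n$ rounds are charged at most $2Kn\zeta$ in total. Later rounds belong to the last phase, and their conditional expected number is at most $1/\bar m_r$. Each is charged at most $S_r\le(1-w_K)+\sum_{a\in B_r}\Delta_a\le2K\bar m_r$. So they add at most $2K$.

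Together with (12), (13) and $\Gamma(\zeta)\le Lv/\zeta$, this yields
$$R(n)\le CP\Big(Kn\zeta+\frac{Lv(\beta\Lambda+\log n)}\zeta\Big)+CL(\beta^2+P\log n).$$
The infimum over $\zeta$ gives the first claim.

For the second claim we may assume $n\ge L$, so that $\beta\Lambda+\log n\le C\Lambda\log n$. Let $\sigma=\sum_{i\le K}w_i$, which lies in $[Kw_K,\Lambda]$. Then $f^*\ge1-\exp(-\sigma)\ge\sigma/(1+\sigma)\ge Kw_K/(2\Lambda)$. Therefore
$$P^2Kv\Lambda=(1-f^*)\,P\Lambda Kw_K\le2P\Lambda^2f^*(1-f^*)\le3f^*(1-f^*).$$
∎

## B. Technical Lemmas

Whether an observation is recorded is decided before its value is seen. We may therefore draw the recorded observations of each item $e$ from its own i.i.d. Bernoulli sequence. Let $\hat w_s(e)$ and $U_s(e)$ be the mean and the index computed from the first $s$ terms. We use Chernoff's bound, $\Pr(\hat w_s(e)\ge z)\le\exp(-s\,\mathrm{kl}(z,w_e))$ for $z>w_e$.

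For $0\le x<y\le1$, let
$$h(x,y)=\frac{(y-x)^2}{y(1-x)}\le y-x,$$
so that $h_e=h(w_e,w_K)$. If $[x',y']\subseteq[x,y]$ has length $\rho(y-x)$, then $h(x',y')\ge\rho^2h(x,y)$. The formula
$$\mathrm{kl}(x,y)=\int_x^y\frac{z-x}{z(1-z)}\,dz$$
and its analogue for $\mathrm{kl}(y,x)$ show that both divergences are at least $h(x,y)/2$. Combined with the standard bound $d_e\le\Delta_e^2/v$, this gives, for $e>K$,
$$d_e\ge\frac{h_e}2,\qquad\sqrt{\frac v{h_e}}\le\frac{\Delta_e}{h_e}=w_K+\frac v{\Delta_e},\qquad\frac v{\Delta_e}\le\frac{\Delta_e}{d_e}.\tag{14}$$

If $w_K<1$, let $b_e=\log\frac{1-w_e}{1-w_K}$. Chebyshev's integral inequality for the increasing functions $z-w_e$ and $1/(1-z)$ gives $d_e\ge\Delta_eb_e/2$. Since $h_e\le\Delta_e$,
$$b_e/d_e\le2/h_e .\tag{15}$$

**Lemma 1.** *If $w_e<y<1$, then*
$$\mathbb E\sum_rg_r\,o_r(e)\,\mathbb 1\{e\in B_r,\ q_r\ge y\}\le\frac{C\beta}{h(w_e,y)} .$$

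*Proof.* The left side is the expected number of observations of $e$ in line 5 during these phases. We show that this number is at most $|\{s\ge0:U_s(e)\ge y\}|$.

Let $\mathcal L$ be the Bernoulli likelihood of the record of $e$. Then $U_s(e)\ge y$ if and only if $\max_{x\le y}\mathcal L(x)/\mathcal L(y)\le\exp(\beta)$. A click multiplies each ratio by $x/y\le1$, so it preserves this condition.

Each phase in question starts with $U(e)\ge q_r\ge y$. If $e_r=\ell_r$, line 5 observes $e$ at most once, and we assign that observation to the count at the start of the phase. Otherwise line 4 leaves the record of $e$ unchanged, and all observations of $e$ in line 5, except possibly the last, are clicks. Each of them is thus made at a count $s$ with $U_s(e)\ge y$. No count is used twice.

Let $h=h(w_e,y)$ and $z=(w_e+y)/2$. If $\hat w_s(e)\le z$ and $U_s(e)\ge y$, then $s\,\mathrm{kl}(z,y)\le\beta$, so $s\le8\beta/h$. Finally, $\sum_{s\ge0}\Pr(\hat w_s(e)>z)\le1+8/h$. ∎

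**Lemma 2.** *Let $w\le w_i$ and $0<\epsilon\le w/2$. Then*
$$\mu\{i\notin H_r,\ q_r\le w-\epsilon\}\le\frac{Cw(1-w)}{K^5\epsilon^2}.$$
*Consequently, $\mu\{q_r\le w_K-\epsilon\}\le Cv/(K^4\epsilon^2)$ for $0<\epsilon\le w_K/2$.*

*Proof.* The second claim follows from the first, because some optimal item lies outside $H_r$.

Let $y=w-\epsilon$. Consider a phase in the set, and let $s$ be the count of $i$. Then $\hat w_s(i)\le U_s(i)\le q_r\le y<1$. So $s\ge1$ and $s\,\mathrm{kl}(\hat w_s(i),U_s(i))=\beta$. It follows that $\pi_r(i)\ge\exp[\beta-s\,\mathrm{kl}(\hat w_s(i),y)]$, and hence
$$\frac1{W_r}\le K^{-5}\,\phi_s(\hat w_s(i))\,\Pr(e_r=i\mid\text{past}),\qquad\phi_s(x)=\exp[s\,\mathrm{kl}(x,y)]\,\mathbb 1\{x\le y\}.$$

Item $i$ is the challenger at most once at each count, and $\phi_s$ is nonincreasing. So the measure in question is at most $K^{-5}F$, where $F=\sum_{s\ge1}\mathbb E\,\phi_s(\mathrm{Bin}(s,w)/s)$. If $w=1$, then $F=0$. Otherwise, summing over $k$ clicks and $m$ non-clicks,
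$$F=\sum_{m\ge1}\ \sum_{0\le k\le\kappa_m}\gamma_{k,m}\Big(\frac wy\Big)^k\Big(\frac{1-w}{1-y}\Big)^m,\qquad\kappa_m=\frac{my}{1-y},\qquad\gamma_{k,m}=\binom{k+m}k\frac{k^km^m}{(k+m)^{k+m}} .$$
For $k\ge1$, Stirling's bounds give $\gamma_{k,m}\le\sqrt{(k+m)/(2\pi km)}$. Thus $\gamma_{k,m}\le(k+1)^{-1/2}+m^{-1/2}$ for all $k\ge0$.

Put $\lambda=\mathrm{kl}(y,w)/(1-y)$. The product of the two powers equals $\exp(-m\lambda)(y/w)^{\kappa_m-k}$. The factors $(y/w)^{\kappa_m-k}$ increase in $k$ and sum to at most $w/\epsilon$. Our bound on $\gamma_{k,m}$ decreases in $k$, and its average over $0\le k\le\kappa_m$ is at most $3/\sqrt{my}$. By Chebyshev's sum inequality,
$$F\le\frac{3w}{\epsilon\sqrt y}\sum_{m\ge1}\frac{\exp(-m\lambda)}{\sqrt m}\le\frac{3w}{\epsilon\sqrt y}\,\exp(-\lambda)\Big(1+\sqrt{\pi/\lambda}\Big).$$

We have $\lambda\ge\epsilon^2/(2w(1-y)^2)$ and $\epsilon\le w(1-y)$. So the last factor is at most $C\sqrt w\,(1-y)/\epsilon$. Also,
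$$\exp(-\lambda)=\frac{1-w}{1-y}\Big(\frac wy\Big)^{y/(1-y)}\le\frac{1-w}{1-y}\exp\Big(\frac\epsilon{1-y}\Big)\le\frac{3(1-w)}{1-y}.$$
Since $y\ge w/2$, we conclude that $F\le Cw(1-w)/\epsilon^2$. ∎

**Lemma 3.** *Let $e>K$, and let $J$ be a predictable set with $\mu(J)\le u$. Then*
$$\mathbb E\,|\{r\in J:e_r=e\}|\le\min\Big\{u,\ \frac{\log^+(h_eu)}{d_e}+\frac{C\beta}{h_e}\Big\}.$$

*Proof.* The first bound holds because $\pi_r(e)\le1$. For the second, drop the subscript $e$ from $\Delta,d,h,b$. Put $a=\beta+\log^+(hu)$, and $y_j=w_K-2^{-j}\Delta$ for $j\ge1$. Lemma 2 and $v/\Delta^2\le1/h$ give $\mu\{q_r\le y_j\}\le C4^j/h$.

At the start of a phase, let $s$ be the count of $e$, let $x=\hat w_s(e)$, and let $I=s\,\mathrm{kl}(x,q_r)$. Item $e$ is drawn with probability at most $\exp(\beta-I)/W_r$, and at most once for each $s$. We discard five kinds of draws of $e$ in $J$.

| Condition | Bound on the expected number |
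|---|---|
| $q_r\le y_1$ | $C/h$ |
| $I>a$ | $u\exp(\beta-a)\le1/h$ |
| $y_j<q_r\le y_{j+1}$ and $I>\beta+2j$, for some $j$ | $\sum_jC4^j\exp(-2j)/h\le C/h$ |
| $x>w_e+\Delta/4$ | $\sum_{s\ge0}\exp(-sh/32)\le C/h$ |
| $s\le C_0\beta/h$ | $1+C_0\beta/h$ |

The absolute constant $C_0$ is fixed below. We claim that every remaining draw satisfies
$$s\,\mathrm{kl}(x,w_K)\le a+C\beta .\tag{16}$$
If $q_r\ge w_K$, this follows from $I\le a$. Otherwise $y_j<q_r\le y_{j+1}$ for some $j$. Write $y=y_j$ and $\rho=2^{-j}$. Then
$$s\,\mathrm{kl}(x,y)\le\min\{a,\beta+2j\},\qquad y-x\ge\Delta/4,\qquad w_K-x\le3(y-x).$$

Suppose that $1-w_K<\sqrt\rho\,\Delta$. Then $1-y\le2\sqrt\rho\,\Delta$, while $1-y_1\ge\Delta/2$. Hence
$$\mathrm{kl}(x,y)\ge\mathrm{kl}(x,y_1)+\frac\Delta4\log\frac{1-y_1}{1-y}\ge\frac h{32}+\frac h4\log^+\frac{2^{j/2}}4\ge c_0jh$$
for an absolute constant $c_0>0$. So $s\le3\beta/(c_0h)$. With $C_0=3/c_0$, this draw was discarded.

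Therefore $1-w_K\ge\sqrt\rho\,\Delta$. The integral formula gives
$$\mathrm{kl}(x,w_K)-\mathrm{kl}(x,y)\le\frac{\rho\Delta(w_K-x)}{y(1-w_K)} .$$
Dividing by $\mathrm{kl}(x,y)\ge h(x,y)/2$, we get
$$\frac{\mathrm{kl}(x,w_K)}{\mathrm{kl}(x,y)}-1\le\frac{6\rho\Delta(1-x)}{(1-w_K)(y-x)}\le6\rho\Delta\Big(\frac1{y-x}+\frac3{1-w_K}\Big)\le42\sqrt\rho .$$
Thus $s\,\mathrm{kl}(x,w_K)\le a+42\cdot2^{-j/2}(\beta+2j)$, which proves (16).

If $w_K=1$, then (16) cannot hold, so no draws remain. Otherwise, let $G_s$ be the log-likelihood ratio of $w_e$ against $w_K$ on the first $s$ observations of $e$. Then
$$G_s=s\,\mathrm{kl}(x,w_K)-s\,\mathrm{kl}(x,w_e).$$
So every remaining draw has $G_s\le a'$, where $a'$ is the right side of (16).

The walk $G_s$ has i.i.d. increments with mean $d$ and maximum $b$. By Wald's identity, its first passage above $a'$ takes at most $(a'+b)/d$ steps in expectation. To be at or below $a'$ again $k$ steps later, its next $k$ increments must have a negative sum. This has probability at most $\theta^k$, where
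$$\theta=\mathbb E\exp(-G_1/2)=\sqrt{w_ew_K}+\sqrt{(1-w_e)(1-w_K)} .$$
Moreover,
$$1-\theta^2=\Big(\sqrt{w_K(1-w_e)}-\sqrt{w_e(1-w_K)}\Big)^2\ge h/4,$$
so $\sum_{k\ge1}\theta^k\le8/h$. The expected number of remaining draws is thus at most $(a'+b)/d+8/h$. The lemma follows from (14) and (15). ∎

**Lemma 4.** *Let $v>0$, $\alpha>0$ and $j>K$. Let $Z_r\ge0$ be predictable, with $\mu\{Z_r\ge\epsilon\}\le\alpha v/\epsilon^2$ for all $\epsilon>0$. Then:*

*(a) $\mathbb E\sum_rZ_r\mathbb 1\{e_r=j\}\le C\sqrt{\alpha\beta}\,(1+v/\Delta_j)$.*

*(b) If $\Delta_j>1-w_K$, then $\mathbb E\sum_r\psi(Z_r,j)\mathbb 1\{e_r=j\}\le C(\beta+\log^+\alpha)$.*

*Proof.* (a) Apply Lemma 3 to $\{Z_r\ge\epsilon\}$ and integrate over $\epsilon$. Use its second bound below $\epsilon_0=\sqrt{\alpha vh_j/\beta}$, and its first bound above $\epsilon_0$. The result is at most
$$\frac C{h_j}\int_0^{\epsilon_0}\Big(\beta+\log\frac{\beta\epsilon_0^2}{\epsilon^2}\Big)d\epsilon+\frac{\alpha v}{\epsilon_0}\le C\sqrt{\frac{\alpha\beta v}{h_j}} .$$
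Now apply (14).

(b) For $0<t\le1$, the set $\{Z_r\ge t(1-w_K)\}$ has measure at most $u=\alpha/(t^2(1-w_K))$. Since $h_j\le1-w_j$, we have $h_ju\le\alpha\exp(b_j)/t^2$. By Lemma 3, (14) and (15), the expected number of draws of $j$ in this set is at most
$$\frac C{h_j}\Big(\beta+\log^+\alpha+\log\frac1t\Big).$$
Integrate over $t$ and multiply by $1-w_j$. The claim follows because $1-w_j\le2\Delta_j$ and, by (14), $\Delta_j/h_j\le2$. ∎
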